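# The Limits of Causal Reasoning by Invariance

Claude

*Autonomous unpublished manuscript*

## Abstract

One way to predict the effect of an intervention is to list the conditional probabilities that it leaves unchanged and deduce the effect from them. Zhang (2008a) characterized the invariances entailed by a partial ancestral graph (PAG). This paper determines how much can be deduced from them. We consider atomic interventions, unconditional effects and positive distributions of finitely valued variables, without selection bias. There are two main results. The first is a necessary and sufficient condition, checkable in polynomial time, for the invariances entailed by a PAG, a maximal ancestral graph or a causal diagram to determine an effect. A companion condition covers the case in which post-intervention independences may also be used. For one treatment and one outcome, invariances alone yield nothing beyond covariate adjustment and the absence of an effect. The second result concerns invariance under further interventions. For every $k\ge2$ we construct a PAG on $2k+3$ variables with an identifiable effect of one variable on another. Deducing this effect from invariances and independences requires considering interventions on $k$ other sets of variables, and $k$ sets suffice.

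**Keywords:** ancestral graphs, do-calculus, identification, invariance, lower bound

## 1. Introduction

Observational data bear on an intervention because some features of the population survive it. If $P(\mathbf z)$ and $P(y\mid x,\mathbf z)$ both survive an intervention on $X$, for example, the new distribution of $Y$ is $\sum_{\mathbf z}P(y\mid x,\mathbf z)P(\mathbf z)$. The Prediction Algorithm of Spirtes et al. (1993) turns this into a general strategy: find the invariant conditional probabilities, and express the target through them.

The strategy raises two questions. Which probabilities are invariant, and what follows from their invariance? Zhang (2008a, Theorem 30) answered the first when the causal structure is known up to a PAG, and proposed using his answer to improve the Prediction Algorithm. He also observed that the do-calculus of Pearl (1995) extends the strategy by asking which post-intervention probabilities survive a *further* intervention. This paper takes up the second question, and asks how much further interventions add.

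Later work has concentrated on particular formulas and on identification in general. Maathuis and Colombo (2015) obtained a back-door criterion from Zhang's conditions, and Perković et al. (2018) characterized covariate adjustment. For a given diagram, Pearl and Robins (1995), Dawid and Didelez (2010) and Jung et al. (2024) gave conditions for sequential adjustment. Jaber et al. (2019, 2022) gave complete identification algorithms and a complete calculus for PAGs, which Chen and Mooij (2026) extended to selection bias.

It is known from this work that some effects are identifiable from a PAG although adjustment fails. That does not show that the invariances lack the necessary information. They form a large system of linear equations, and a quantity can be fixed by such equations without being derivable by the usual manipulations of probabilities. Kivva et al. (2026) exhibit this phenomenon in a related problem. To bound every method based on invariance, one must construct distributions that satisfy all the equations and disagree about the target.

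Our first main result (Section 4) characterizes the effects for which such distributions exist. The obstruction is a graphical configuration that we call a *knot*. Without a knot, a g-formula gives the effect. With one, there are faithful distributions for which the invariances allow the probability of an outcome event to be close to 0 or close to 1. If post-intervention independences are also available, the obstruction is a *connected* knot. To our knowledge neither characterization was known, even for a single diagram.

Our second main result (Section 5) shows that no fixed number of further interventions closes the gap. Its smallest instance is a seven-variable PAG on which Zhang's do-calculus succeeds, while every method based on his invariance theorem and post-intervention independences fails. Sections 2 and 3 supply the background, and the lemmas are proved in Appendix A.

## 2. Causal Diagrams and Invariance

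All variables take finitely many values. A *network* is a causal Bayesian network over observed variables $\mathbf O$ and some latent variables, whose observed marginal $P$ is strictly positive. Its *tables* are the distributions of the variables given their parents. Replacing the tables of $\mathbf X\subseteq\mathbf O$ by point masses at $\mathbf x$ gives the distribution $P_{\mathbf x}$ of $\mathbf O$. Its support is exactly $\{\mathbf X=\mathbf x\}$, since $P_{\mathbf x}\ge P$ on that set.

The *diagram* $\mathcal G$ of a network is its latent projection. It contains $A\to B$ if there is a directed path from $A$ to $B$ with latent interior, and $A\leftrightarrow B$ if some latent variable has such paths to both. Both edges may be present. Among observed variables, d-separation in the network is m-separation in the diagram. The *canonical DAG* of $\mathcal G$ replaces each bidirected edge by a latent common parent.

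We write $\mathcal G[\mathbf A]$ for an induced subgraph, $\mathrm{Pa}$ for parents and $\mathrm{An}$ for ancestors. Every vertex is its own ancestor, and $\mathbf A$ is *ancestral* if $\mathrm{An}(\mathbf A)=\mathbf A$. A nonempty set is *connected* if the **bidirected** edges among its members connect it. The maximal connected sets are the *districts*. A distribution is *Markov* to a graph if every m-separation gives a conditional independence. Fixing $\mathbf X$ leaves a network with diagram $\mathcal G[\mathbf O\setminus\mathbf X]$, so $P_{\mathbf x}$ is Markov to that graph.

**Definition 1 (Invariant pair)** *Add to $\mathcal G$ a policy vertex $F$ with an edge into each member of $\mathbf T$. A pair $(\mathbf V\mid\mathbf Z)$ of disjoint subsets of $\mathbf O$ is **$\mathbf T$-invariant** in $\mathcal G$ if $\mathbf Z$ m-separates $F$ from $\mathbf V$.*

This is the notion of entailed invariance used by Zhang (2008a, Proposition 18 and Footnote 18). A pair is $\mathbf T$-invariant exactly when it is invariant for each member of $\mathbf T$. Suppose $Q$ arises by changing tables of members of $\mathbf T$, without adding parents. Letting $F$ choose between the old and new tables shows that every $\mathbf T$-invariant pair satisfies

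$$Q(\mathbf v,\mathbf z)=P(\mathbf v\mid\mathbf z)\,Q(\mathbf z)\qquad\text{for all }\mathbf v,\mathbf z.\tag{1}$$

**Lemma 2** *Let $\mathbf A$ be ancestral in $\mathcal G$.*

*(a) Let $V\in\mathbf A$ have no child in $\mathbf A$, and let $\mathbf S$ be its district in $\mathcal G[\mathbf A]$. Any subset of $\mathbf A\setminus\{V\}$ containing $(\mathbf S\cup\mathrm{Pa}(\mathbf S))\setminus\{V\}$ m-separates $V$ from the rest of $\mathbf A$. If $\mathbf S\cap\mathbf T=\emptyset$, then $(V\mid\mathbf A\setminus\{V\})$ is $\mathbf T$-invariant.*

*(b) If $\mathbf A=\mathrm{An}(\mathbf V\cup\mathbf Z)$, then whether $(\mathbf V\mid\mathbf Z)$ is $\mathbf T$-invariant depends only on which districts of $\mathcal G[\mathbf A]$ meet $\mathbf T$.*

**Proof** See Appendix A. ∎

## 3. Ancestral Graphical Models

An *ancestral graph* has at most one edge between two vertices, and no arrowhead at a vertex that is an ancestor of the edge's other endpoint. A path is *inducing* if each interior vertex is a collider and an ancestor of an endpoint. A maximal ancestral graph (MAG) has no inducing path between nonadjacent vertices. The MAG of a diagram joins the pairs linked by inducing paths, and has the diagram's ancestral relations and m-separations (Richardson and Spirtes, 2002).

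A PAG shows the marks common to a Markov equivalence class of MAGs, with circles elsewhere. A MAG or PAG *represents* the diagrams and networks that give rise to it. A diagram represents itself and its networks.

An edge $A\to B$ is *visible* if some $C$ not adjacent to $B$ has a path into $A$ whose interior vertices, if any, are colliders and parents of $B$. In a PAG this configuration must be displayed in the PAG itself. A path is *possibly directed* if no edge has an arrowhead at its earlier end, and such paths define *possible ancestors*. In a graph without circles these are just directed paths and ancestors.

The *buckets* of a PAG are the components formed by its ∘–∘ edges. The buckets of a MAG are its single vertices. We use the following known facts.

**Proposition 3**

*(i) (Spirtes and Richardson, 1996.) Two MAGs are Markov equivalent if and only if they have the same adjacencies and unshielded colliders, and agree on whether $V$ is a collider on every path $\langle C,\dots,V,W\rangle$ that is discriminating in both. Such a path has at least three edges and nonadjacent endpoints, and each vertex strictly between $C$ and $V$ is a collider and a parent of $W$.*

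*(ii) (Zhang and Spirtes, 2005, Lemma 2.) If $\mathrm{Pa}(B)=\mathrm{Pa}(A)\cup\{A\}$ in a MAG, and $A$ and $B$ have the same bidirected neighbors, then reversing $A\to B$ gives a Markov equivalent MAG.*

*(iii) (Zhang, 2008a, Lemmas 9 and 10 and the proof of the latter.) A MAG, read as a diagram, is among the diagrams it represents. This remains true after adding $A\leftrightarrow B$ alongside one invisible edge $A\to B$. If $A\to B$ is visible, no represented diagram contains $A\leftrightarrow B$.*

*(iv) (Zhang, 2008a, Corollary 13.) If the MAG $\mathcal M$ represents $\mathcal G$, every m-separation of $\mathcal M[\mathbf O\setminus\mathbf X]$ holds in $\mathcal G[\mathbf O\setminus\mathbf X]$.*

*(v) (Zhang, 2006, Section 3.3.) All edges within a bucket are ∘–∘. A vertex with an edge into one member of a bucket has an edge into every member. Either all of these edges are bidirected or none is.*

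*(vi) (Zhang, 2008b, Theorem 2; Zhang, 2008a, proof of Lemma 27.) Each bucket can be oriented acyclically without unshielded colliders, with any prescribed member as its source. Doing so in every bucket, and replacing ∘→ by →, gives a MAG in the class.*

We call the MAGs in (vi) *standard*, and regard a MAG as its own standard MAG. With no unshielded colliders the source of a bucket is unique, so it has a directed path inside the bucket to every member.

Fix a treatment set $\mathbf X$. A diagram, MAG or PAG $\mathcal K$ *entails* a pair if the pair is $\mathbf X$-invariant in every diagram that $\mathcal K$ represents.

An interior vertex of a path is a *definite non-collider* if it carries a tail on the path, or carries two circles and has nonadjacent neighbors on the path. A path is *definite m-connecting* given $\mathbf Z$ if each interior vertex is either a collider in $\mathrm{An}(\mathbf Z)$ or a definite non-collider outside $\mathbf Z$. Such a path is m-connecting in every MAG of the class.

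**Proposition 4 (Zhang, 2008a, Theorems 24 and 30)** *Let $\mathbf V$ be disjoint from $\mathbf X\cup\mathbf Z$. A MAG or PAG entails $(\mathbf V\mid\mathbf Z)$ if and only if, for every $X\in\mathbf X$ and every definite m-connecting path from $X$ to $\mathbf V$ given $\mathbf Z\setminus\{X\}$, one of the following holds:*

1. *$X\in\mathbf Z$, and the path begins with a visible edge out of $X$;*
2. *$X$ is not a possible ancestor of $\mathbf Z$, and the path is into $X$.*

## 4. What the Invariances Determine

Let $\mathcal K$ be a diagram, MAG or PAG, and let $\mathbf Y$ be a nonempty outcome set disjoint from $\mathbf X$. To cover every way of using the invariances, we consider all the distributions consistent with them.

**Definition 5 (Candidate)** *A **candidate** for $P_{\mathbf x}$ is a distribution $Q$ with support $\{\mathbf X=\mathbf x\}$ that satisfies (1) for every pair entailed by $\mathcal K$. It is a **Markov candidate** if it also satisfies every independence given by an m-separation common to all the graphs $\mathcal G[\mathbf O\setminus\mathbf X]$, with $\mathcal G$ represented by $\mathcal K$.*

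*The **invariances determine the effect** of $\mathbf X$ on $\mathbf Y$ if, for every represented network and every $\mathbf x$, all candidates satisfy $Q(\mathbf y)=P_{\mathbf x}(\mathbf y)$. The **invariances and independences determine the effect** if this holds for all Markov candidates.*

The true $P_{\mathbf x}$ is always a Markov candidate. If two candidates disagree on $\mathbf Y$, no argument from $P$ and the entailed equations (1) can establish the effect.

The criterion involves two sets of vertices. The first is $\mathbf D$, the set of vertices with a possibly directed path to $\mathbf Y$ that contains no member of $\mathbf X$. It includes $\mathbf Y$.

The second is an enlargement $\mathbf X^*$ of $\mathbf X$. In a MAG or PAG, call $W$ an *exposed neighbor* of $X\in\mathbf X$ if their edge has no arrowhead at $X$ and is not visible. Let $\mathbf X^*$ be the union of the buckets that contain a treatment or an exposed neighbor of one. In a diagram, let $\mathbf X^*=\mathbf X$.

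**Definition 6 (Knot)** *A set $\mathbf H$ is **tied** to $\mathbf T$ if every member of $\mathbf H$ has a bidirected path to $\mathbf T$, possibly of length zero, all of whose vertices are possible ancestors of $\mathbf H$. A **knot** is a nonempty subset of $\mathbf D$ tied to $\mathbf X^*$.*

We first work in a single diagram. To prepare for MAGs and PAGs, we allow the invariances to be known only for a superset $\mathbf T$ of the treatments. Given an ordering, $\mathrm{pre}(V)$ denotes the predecessors of $V$, or their values.

**Lemma 7** *Let $\mathcal G$ be a diagram, $\mathbf X\subseteq\mathbf T$, and $P$ a positive distribution. Let $\mathcal Q$ consist of the distributions with support $\{\mathbf X=\mathbf x\}$ that satisfy (1) for all $\mathbf T$-invariant pairs. Suppose some $Q_0\in\mathcal Q$ is Markov to $\mathcal G[\mathbf O\setminus\mathbf X]$.*

*(a) If no nonempty subset of $\mathbf D$ is tied to $\mathbf T$, there is an ordering of $\mathbf A=\mathrm{An}(\mathbf Y)$, computable from the graph in polynomial time, such that every $Q\in\mathcal Q$ satisfies*

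$$Q(\mathbf y)=\sum_{\mathbf A\setminus(\mathbf X\cup\mathbf Y)}\ \prod_{V\in\mathbf A\setminus\mathbf X}P(v\mid\mathrm{pre}(V))\Big|_{\mathbf X=\mathbf x}.\tag{2}$$

*(b) If no connected subset of $\mathbf D$ is tied to $\mathbf T$, all members of $\mathcal Q$ that are Markov to $\mathcal G[\mathbf O\setminus\mathbf X]$ agree on $\mathbf Y$.*

**Proof** See Appendix A. ∎

Equation (2) is the g-formula of Robins (1986). Some of its factors may fail to be invariant. The proof shows that those factors do not affect the sum.

For the converse we perturb the joint interaction of the members of a knot $\mathbf H$. A pair whose ancestors omit some member of $\mathbf H$ cannot detect the perturbation. A pair whose ancestors include all of $\mathbf H$ turns out to be invariant under interventions on $\mathbf H$ too, so it cannot detect the perturbation either. We state the construction in the generality needed for Section 5.

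**Lemma 8** *Let $\mathcal G$ be a diagram, $\emptyset\ne\mathbf H\subseteq\mathbf D$ and $0<\varepsilon<1$. Give all variables of the canonical DAG two values. There is an event $\mathcal E$ concerning only $\mathbf Y$ with the following property. To each choice of positive tables and each intervention $\mathbf u$ one can assign distributions $P^+_{\mathbf u}$ and $P^-_{\mathbf u}$, with the support of $P_{\mathbf u}$, such that:*

*(a) Let $\mathbf U\subseteq\mathbf U'$, $\mathbf U\cap\mathbf H=\emptyset$ and $\mathbf U'\setminus\mathbf U\subseteq\mathbf T\subseteq\mathbf O\setminus\mathbf U$. If $\mathbf H$ is tied to $\mathbf T$ in $\mathcal G[\mathbf O\setminus\mathbf U]$, then every $\mathbf T$-invariant pair of that graph satisfies*
$$P^\pm_{\mathbf u'}(\mathbf v,\mathbf z)=P_{\mathbf u}(\mathbf v\mid\mathbf z)\,P^\pm_{\mathbf u'}(\mathbf z)\qquad\text{whenever }\mathbf u'\text{ extends }\mathbf u.$$

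*(b) If $\mathbf H$ is connected, the $P^+_{\mathbf u}$ are the post-intervention distributions of one network with diagram $\mathcal G$. So are the $P^-_{\mathbf u}$.*

*(c) $P^+_{\mathbf x}(\mathcal E)\ne P^-_{\mathbf x}(\mathcal E)$ for almost all tables. On a nonempty open set of tables, $P^+_{\mathbf x}(\mathcal E)>1-\varepsilon$ and $P^-_{\mathbf x}(\mathcal E)<\varepsilon$.*

**Proof** See Appendix A. ∎

The use of parity in this construction comes from the hedge counterexamples of Shpitser and Pearl (2006). Perturbing along a tree of latent variables is close to a technique of Evans (2018). Here the perturbed network may have a different observational distribution, and must only respect the original invariances. For that reason the construction also applies to identifiable effects.

A MAG or PAG can entail fewer invariances than a given diagram that it represents. The next two lemmas handle this loss.

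**Lemma 9** *Let $\mathcal K$ be a MAG or PAG, and $\mathcal M$ a standard MAG for it, read as a diagram.*

*(a) Every $\mathbf X^*$-invariant pair of $\mathcal M$ is entailed by $\mathcal K$.*

*(b) Every m-separation of $\mathcal M[\mathbf O\setminus\mathbf X]$ holds in $\mathcal G[\mathbf O\setminus\mathbf X]$ for every represented $\mathcal G$.*

**Proof** See Appendix A. ∎

**Lemma 10** *Suppose a MAG or PAG $\mathcal K$ has a knot. Then there are a represented diagram $\mathcal G$, a set $\mathbf T\supseteq\mathbf X$ and a nonempty set $\mathbf H$ such that:*

1. *every pair entailed by $\mathcal K$ is $\mathbf T$-invariant in $\mathcal G$;*
2. *in $\mathcal G$, the set $\mathbf H$ is contained in $\mathbf D$ and tied to $\mathbf T$.*

*If the knot is connected, $\mathbf H$ can be chosen connected.*

**Proof** See Appendix A. ∎

We can now prove the first main result.

**Theorem 11** *Let $\mathcal K$ be a diagram, MAG or PAG.*

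1. *The invariances determine the effect of $\mathbf X$ on $\mathbf Y$ if and only if there is no knot. In that case one formula of the form (2) gives the effect in all represented networks.*
2. *The invariances and independences determine the effect if and only if there is no connected knot.*

*If there is a knot, some represented DAG with binary variables has, for almost all tables, two candidates that disagree on $\mathbf Y$. For each $\varepsilon>0$, on a nonempty open set of tables, two candidates give one event concerning $\mathbf Y$ probabilities below $\varepsilon$ and above $1-\varepsilon$. If the knot is connected, these can be taken to be Markov candidates.*

**Proof** Let $\mathcal M$ be a standard MAG, or $\mathcal K$ itself if $\mathcal K$ is a diagram. It has the same bidirected edges as $\mathcal K$, and its directed paths are possibly directed in $\mathcal K$. So a nonempty subset of its set $\mathbf D$ that is tied to $\mathbf X^*$ in $\mathcal M$ is a knot of $\mathcal K$.

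For sufficiency, apply Lemma 7 to $\mathcal M$ with $\mathbf T=\mathbf X^*$ and $Q_0=P_{\mathbf x}$. Every candidate belongs to $\mathcal Q$, and every Markov candidate is Markov to $\mathcal M[\mathbf O\setminus\mathbf X]$. These two facts are immediate for a diagram and follow from Lemma 9 otherwise.

For necessity, take $\mathcal G,\mathbf T,\mathbf H$ from Lemma 10. If $\mathcal K$ is a diagram, take $\mathcal K$, $\mathbf X$ and the knot. Lemma 8(a), with $\mathbf U=\emptyset$ and $\mathbf U'=\mathbf X$, shows that $P^\pm_{\mathbf x}$ are candidates. By (b) they are Markov candidates when $\mathbf H$ is connected. Part (c) gives the remaining claims. ∎

Almost all tables are faithful (Meek, 1995), so assuming faithfulness does not remove the obstruction.

Both conditions are easy to check. Start with $\mathbf H=\mathbf D$, and repeatedly delete the members that have no bidirected path to $\mathbf X^*$ within the possible ancestors of the current $\mathbf H$. No member of a knot is ever deleted, and a nonempty final set is a knot. A connected knot exists exactly when some district of the subgraph on $\mathbf D$ is a knot. With $n$ vertices and $m$ edges, each test takes time $O(n(n+m))$.

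**Corollary 12** *Suppose the invariances determine the effect of a single variable $X$ on a single variable $Y$. Then either $P_x(y)=P(y)$ in all represented networks, or there is a set $\mathbf Z$ such that $P_x(y)=\sum_{\mathbf z}P(y\mid x,\mathbf z)P(\mathbf z)$ in all of them.*

**Proof** If $X\notin\mathbf A$, then (2) is $P(y)$. Otherwise take $\mathbf Z=\mathrm{pre}(X)$. The ordering in Lemma 7 is topological, so $Y$ comes last. The factors before $X$ multiply to $P(\mathbf z)$, and those after $X$ sum to $P(y\mid x,\mathbf z)$. ∎

With several treatments, the invariances can determine more than is apparent from multiplying them together. Consider the diagram $X_1\to C\to A\to X_2\to Y$ with $X_1\leftrightarrow C$ and $A\leftrightarrow Y$. Every invariant pair $(Y\mid\mathbf Z)$ has $C\in\mathbf Z$, and the post-intervention distribution of $C$ is not identifiable. Nevertheless $\mathbf D=\{Y\}$ is not a knot, so the invariances determine $P_{x_1,x_2}(y)$.

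## 5. Invariance Under Further Interventions

The do-calculus can pass through interventions other than the one of interest. We now count how many it needs, again allowing any deduction from the resulting equations.

**Definition 13 (Sufficient family)** *Let $\mathcal G$ be a diagram and $\mathcal U$ a family of subsets of $\mathbf O$ that includes $\emptyset$ and $\mathbf X$. Its other members are **auxiliary**. A **$\mathcal U$-candidate** assigns a distribution $Q_{\mathbf u}$ with support $\{\mathbf U=\mathbf u\}$ to each value $\mathbf u$ of each $\mathbf U\in\mathcal U$, subject to these conditions:*

1. *$Q_\emptyset=P$, and $Q_{\mathbf u}$ is Markov to $\mathcal G[\mathbf O\setminus\mathbf U]$.*
2. *If $\mathbf U\subseteq\mathbf U'$ are in $\mathcal U$ and $\mathbf u'$ extends $\mathbf u$, then $Q_{\mathbf u'}(\mathbf v,\mathbf z)=Q_{\mathbf u}(\mathbf v\mid\mathbf z)Q_{\mathbf u'}(\mathbf z)$ for every $(\mathbf U'\setminus\mathbf U)$-invariant pair of $\mathcal G[\mathbf O\setminus\mathbf U]$.*

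*The family **suffices** if, for every network with diagram $\mathcal G$, all $\mathcal U$-candidates satisfy $Q_{\mathbf x}(\mathbf y)=P_{\mathbf x}(\mathbf y)$.*

Condition 1 contains the first rule of the do-calculus, and condition 2 contains the other two (Zhang, 2008a, Section 5). Hence the intervention sets that occur in any derivation identifying the effect form a sufficient family.

Let $\mathbf E$ be a district of $\mathcal G[\mathbf D]$. Put $\mathbf S_0=\mathbf O$. To obtain $\mathbf S_{j+1}$, restrict $\mathcal G[\mathbf S_j]$ to the ancestors of $\mathbf E$ in that graph, and take the district containing $\mathbf E$. This is the recursion in the identification algorithm of Tian and Pearl (2003). Its depth turns out to constrain every argument from invariances and independences.

**Theorem 14** *Let $\mathbf X=\{X\}$ and $k\ge2$. If $X\in\mathbf S_{k-1}$, every sufficient family has at least $k$ auxiliary members. With fewer, two $\mathcal U$-candidates disagree as in Lemma 8(c).*

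**Proof** Suppose there are fewer than $k$. We find an upward closed subfamily $\mathcal U^+$ of $\mathcal U$ that contains $\{X\}$, omits $\emptyset$, and has the following property.

(∗) If $\mathbf U\in\mathcal U\setminus\mathcal U^+$, $\mathbf U'\in\mathcal U^+$ and $\mathbf U\subseteq\mathbf U'$, then for some $i\ge1$, $\mathbf U$ misses $\mathbf S_{i-1}$ and $\mathbf U'$ meets $\mathbf S_i$.

If no auxiliary set contains $X$, take $\mathcal U^+=\{\{X\}\}$. Then $\mathbf U=\emptyset$, and $i=1$ works.

Otherwise, define the rank of a set as the least $j$ for which it misses $\mathbf S_j$, or as infinite if there is no such $j$. Every set containing $X$ has rank at least $k$. So at most $k-2$ members of $\mathcal U$ have rank in $\{1,\dots,k-1\}$, and some $i$ in this range is the rank of no member. Let $\mathcal U^+$ consist of the members of rank greater than $i$. The others have rank less than $i$, which gives (∗).

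Apply Lemma 8 with $\mathbf H=\mathbf E$. Put $Q_{\mathbf u}=P^+_{\mathbf u}$ on $\mathcal U^+$ and $Q_{\mathbf u}=P_{\mathbf u}$ elsewhere. By Lemma 8(b), condition 1 of Definition 13 holds, and so does condition 2 for two sets on the same side of the division.

For sets on different sides, take $i$ from (∗). The graph $\mathcal G[\mathbf O\setminus\mathbf U]$ contains $\mathcal G[\mathbf S_{i-1}]$. In it, therefore, $\mathbf S_i$ is a connected set of ancestors of $\mathbf E$ that contains $\mathbf E$ and meets $\mathbf U'\setminus\mathbf U$. Thus $\mathbf E$ is tied to $\mathbf U'\setminus\mathbf U$, and Lemma 8(a) gives condition 2.

Using $P^-$ in place of $P^+$ gives a second $\mathcal U$-candidate. They disagree by Lemma 8(c). ∎

It remains to show that great depth can occur for an effect that is identifiable from a PAG. For $k\ge2$, let $\mathcal M_k$ have the vertices $X,Y,A,B$, $Z_0,\dots,Z_{k-1}$ and $W_1,\dots,W_{k-1}$. Its edges are

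$$X\to A\to Y,\qquad Z_0\to A,\qquad B\to Y,\qquad A\leftrightarrow B,\qquad X\leftrightarrow Z_0,$$

$$W_j\to Z_j\to X,\qquad B\leftrightarrow W_j\leftrightarrow Z_{j-1}\qquad(1\le j\le k-1).$$

**Lemma 15** *$\mathcal M_k$ is a MAG and is its own PAG. All its directed edges are visible, and every diagram that it represents is a subgraph of it.*

**Proof** See Appendix A. ∎

Consequently the constraints of Definition 13 for the diagram $\mathcal M_k$ are exactly those shared by all diagrams represented by this PAG.

**Theorem 16** *For every $k\ge2$, the effect of $X$ on $Y$ is identifiable from the PAG $\mathcal M_k$. The least number of auxiliary sets in a sufficient family is exactly $k$.*

**Proof** Here $\mathbf D=\{Z_0,A,B,Y\}$. Take $\mathbf E=\{A,B\}$. Then

$$\mathbf S_j=\{A,B,X,W_1,\dots,W_{k-j},Z_0,\dots,Z_{k-j-1}\}\quad(1\le j<k),\qquad\mathbf S_k=\{A,B\}.$$

Indeed, $W_{k-j}$ is the only vertex of $\mathcal M_k[\mathbf S_j]$ that is not an ancestor of $\mathbf E$ there. Removing it disconnects $Z_{k-j-1}$ from $\mathbf E$, and at the last step also disconnects $X$. Theorem 14 gives the lower bound.

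For the upper bound, use the auxiliary sets $\mathbf U_j=\mathbf O\setminus\mathbf S_j$ for $1\le j\le k$. Fix any network represented by the PAG and any $\mathcal U$-candidate. In $\mathcal M_k[\mathbf S_{j-1}]$, the set $\mathbf S_j$ is a district of the subgraph on its own ancestors. So there is no knot for treatments $\mathbf S_{j-1}\setminus\mathbf S_j$ and outcomes $\mathbf S_j$. By Lemma 7(a) and induction, $Q_{\mathbf u_j}=P_{\mathbf u_j}$ for all $j$.

After $X$ is deleted, the pair $(\{A,B\}\mid Z_0)$ is $(\mathbf U_k\setminus\{X\})$-invariant. This fixes $Q_x(a,b\mid z_0)$. In $\mathcal M_k$ itself, $(Z_0\mid\emptyset)$ and $(Y\mid\{A,B,Z_0\})$ are $\{X\}$-invariant. Together these three factors give $Q_x(y)=P_x(y)$.

Any other represented network with the same $P$ supplies a $\mathcal U$-candidate, so the effect is identifiable. ∎

For an illustration, take $k=2$. The PAG has seven variables, and for any value $z_1$,

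$$P_x(y)=\sum_{z_0,a,b}P(y\mid a,b)\,P(z_0)\,\frac{\sum_{w_1}P(a,b,x,z_0\mid w_1,z_1)P(w_1)}{\sum_{w_1}P(x,z_0\mid w_1,z_1)P(w_1)}.$$

The ratio is $P_{z_1}(a,b\mid x,z_0)$, which equals $P_x(a,b\mid z_0)$. Since the PAG has no circles or invisible edges, Zhang's calculus coincides with Pearl's on it. It therefore identifies the effect, by the completeness of the latter (Shpitser and Pearl, 2006).

However, $\{A,B\}$ is a connected knot, through the path $A\leftrightarrow B\leftrightarrow W_1\leftrightarrow Z_0\leftrightarrow X$. For suitable faithful distributions, all the entailed invariances and post-intervention independences together allow both $P_x(Y=1)<\varepsilon$ and $P_x(Y=1)>1-\varepsilon$. No improvement of the Prediction Algorithm that rests on those premises can be complete for PAGs.

The two parts of Theorem 11 also differ on PAGs. Replace $Z_0\to A$ by $Z_0\to Y$ in $\mathcal M_2$. The proof of Lemma 15 applies with this substitution. Now $\{Z_0,A,B\}$ is a knot, but none of the districts $\{Z_0\}$, $\{A,B\}$ and $\{Y\}$ of the subgraph on $\mathbf D$ is one.

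## 6. Conclusion

We have located the limit of prediction from the invariances that a PAG entails. Used alone, they determine an effect exactly when there is no knot, and a g-formula found in polynomial time then gives the answer. Used with post-intervention independences, they determine it exactly when there is no connected knot. The second class of effects is strictly larger than the first, and strictly smaller than the class of identifiable effects. Reaching all identifiable effects can require a number of auxiliary interventions that grows linearly with the graph, even for one treatment and one outcome.

We have not treated conditional effects $P_{\mathbf x}(\mathbf y\mid\mathbf z)$ or selection bias. The positive half of Theorem 11 applies to a conditional effect whenever it applies to the joint effect on $\mathbf Y\cup\mathbf Z$, but an exact criterion would need a further argument.

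## Appendix A. Proofs of the Lemmas

We use the standard fact that a walk whose colliders lie in $\mathrm{An}(\mathbf Z)$ and whose non-colliders lie outside $\mathbf Z$ yields an m-connecting path between its endpoints. We also need the following observations. In a standard MAG, $\sigma(V)$ denotes the source of the bucket of $V$.

**Lemma 17** *(a) In an ancestral graph, an inducing path with more than one edge is bidirected and has at least two interior vertices.*

*(b) In a standard MAG, $\sigma$ preserves bidirected edges. A possibly directed path from $U$ to $V$ in $\mathcal K$ gives directed paths from $\sigma(U)$ to $\sigma(V)$ and to $V$, using only buckets met by the original path.*

*(c) If $X$ is the source of its bucket and $W$ is an exposed neighbor of $X$, then $X\to W$ is invisible in the standard MAG.*

Part (c) is known (Zhang, 2008a, proof of Lemma 27; Perković et al., 2018). We include a short proof.

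**Proof** (a) Let the path run from $U$ to $V$, with first and last interior vertices $C$ and $C'$. The arrowhead at $C$ shows that it is not an ancestor of $U$, so it is an ancestor of $V$. Likewise $C'$ is an ancestor of $U$ and not of $V$. Hence $C\ne C'$. An edge $U\to C$ would make $C'$ an ancestor of $V$, so the first edge is bidirected. The same holds for the last edge, and the others join two colliders.

(b) The first claim follows from Proposition 3(v). By the same fact, if the path passes from $C$ to $C'$ in a different bucket, then $C\to\sigma(C')$. Each source has a directed path to every member of its bucket, which gives the second claim.

(c) For a MAG this holds by definition. For a PAG, suppose the edge is visible in the standard MAG, and take a shortest witnessing path. Its last edge is not ∘–∘ in the PAG, because $X$ is a source. If it has several edges, all but the first are bidirected. The first is not ∘–∘ either, since Proposition 3(v) would then give a shorter witness.

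So the arrowheads of the path occur in every MAG of the class. Apply Proposition 3(i) along the path, first to an unshielded triple and then to successively longer discriminating paths ending at $W$. Each vertex after the first is a parent of $W$ in every such MAG. Thus $X\to W$ is visible in the PAG, a contradiction. ∎

### Proof of Lemma 2

We use the augmentation criterion of Richardson (2003). Restrict the graph to the ancestors of the three sets in a separation statement, and join two vertices if both belong to $\mathbf S\cup\mathrm{Pa}(\mathbf S)$ for some district $\mathbf S$. Then m-separation is ordinary separation in the resulting undirected graph.

In this graph the neighbors of a childless vertex are the other members of its district and the parents of that district. The neighbors of $F$ are the members and parents of the districts meeting $\mathbf T$. Nothing else depends on $\mathbf T$. Both parts follow. ∎

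### Proof of Lemma 7

**(a)** Let $\mathbf W\subseteq\mathbf D$ be nonempty. The childless vertices of $\mathcal G[\mathrm{An}(\mathbf W)]$ form a nonempty subset of $\mathbf W$ with the same ancestors as $\mathbf W$. This subset is not tied to $\mathbf T$, so one of its members has a district in that graph that misses $\mathbf T$.

Starting from $\mathbf W=\mathbf D$, remove such members one at a time, calling them $D_r,\dots,D_1$. Put $\mathbf A_i=\mathrm{An}(\{D_1,\dots,D_i\})$. Then $D_i$ is childless in $\mathcal G[\mathbf A_i]$, and its district $\mathbf C_i$ there misses $\mathbf T$. Order $\mathbf A=\mathbf A_r$ topologically so that each $\mathbf A_i$ is an initial segment ending in $D_i$.

Call a vertex *safe* if it belongs to some $\mathbf C_i$. Every member of $\mathbf D$ is safe. If $V\in\mathbf C_i$, its district in the initial segment ending at $V$ lies in $\mathbf C_i$. By Lemma 2(a),

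$$Q(v\mid\mathrm{pre}(V))=P(v\mid\mathrm{pre}(V))\qquad\text{for all safe }V\text{ and all }Q\in\mathcal Q.\tag{3}$$

Now let $V\in\mathbf A\setminus\mathbf X$ be unsafe. The set $\mathbf B=(\mathrm{pre}(V)\cup\{V\}\cup\mathbf D)\setminus\mathbf X$ is ancestral in $\mathcal G[\mathbf O\setminus\mathbf X]$. The vertex $V$ has no child in $\mathbf B$, since a child in $\mathbf D$ would put $V$ in $\mathbf D$.

Suppose the district of $V$ in $\mathcal G[\mathbf B]$ contained a vertex later than $V$. Its last member would be some $D_i$. The district would then lie in $\mathbf A_i$, hence in $\mathbf C_i$, and $V$ would be safe. So neither the district nor its parents come later than $V$. Lemma 2(a) and the Markov property give

$$V\perp\!\!\!\perp\mathbf D\setminus\mathrm{pre}(V)\mid\mathrm{pre}(V)\qquad\text{under }Q_0.\tag{4}$$

Write the ordering as $V_1,\dots,V_N$. Fix $\mathbf y$ and put $\psi_j=Q_0(\mathbf Y=\mathbf y\mid V_1,\dots,V_j)$. Let $R$ be any distribution of $\mathbf A$ that fixes the treatments at $\mathbf x$ and has the conditionals (3) at safe vertices.

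If $V_j$ is a treatment, then $\psi_j=\psi_{j-1}$. The same holds by (4) if $V_j$ is any other unsafe vertex. If $V_j$ is safe, it has the same conditional distribution under $R$ as under $Q_0$, so $E_R\psi_j=E_R\psi_{j-1}$. Therefore

$$R(\mathbf y)=E_R\psi_N=\psi_0=Q_0(\mathbf y).$$

This applies to the marginal of every $Q\in\mathcal Q$ and to the product in (2).

**(b)** Put $\mathcal G'=\mathcal G[\mathbf O\setminus\mathbf X]$, and let $Q\in\mathcal Q$ be Markov to $\mathcal G'$. Fix a topological ordering of $\mathbf D$. We show that $P$ fixes the conditional distribution under $Q$ of each member of $\mathbf D$ given its predecessors in $\mathbf D$.

Let $\mathbf E$ be a district of $\mathcal G[\mathbf D]$, let $\mathbf B=\mathrm{An}_{\mathcal G}(\mathbf E)$, and let $\mathbf S$ be the district of $\mathcal G[\mathbf B]$ containing $\mathbf E$. Since $\mathbf E$ is not tied to $\mathbf T$, the set $\mathbf S$ misses $\mathbf T$. So it is also a district of $\mathcal G'[\mathbf B\setminus\mathbf X]$. For a topological ordering of this last graph, put

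$$K=\prod_{V\in\mathbf S}Q(v\mid\mathrm{pre}(V)).$$

This product does not depend on the ordering. Any two topological orderings are linked by swaps of consecutive vertices that keep the ordering topological. Swapping two vertices that are both inside or both outside $\mathbf S$ leaves $K$ unchanged. In any other swap, the two vertices are childless and in different districts of the initial segment that they end. By Lemma 2(a) they are independent given the earlier vertices, so $K$ is again unchanged.

First use an ordering inherited from a topological ordering of $\mathcal G[\mathbf B]$. By Lemma 2(a), every factor of $K$ equals the corresponding conditional of $P$, with earlier treatments set to $\mathbf x$. So $P$ fixes $K$.

Next use an ordering that begins with $\mathbf B\cap\mathbf D$, in the order fixed for $\mathbf D$. This is possible because $\mathbf B\cap\mathbf D$ is ancestral in $\mathcal G'$. Each factor can be recovered from $K$ by summing out the members of $\mathbf S$ in reverse order and taking ratios. Hence, for $V\in\mathbf E$, $P$ fixes the conditional of $V$ given its predecessors in $\mathbf B\cap\mathbf D$. Since $\mathbf E\cup\mathrm{Pa}(\mathbf E)\subseteq\mathbf B$, Lemma 2(a) shows that this is also its conditional given all its predecessors in $\mathbf D$. ∎

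### Proof of Lemma 8

For each $V\in\mathbf D\setminus\mathbf Y$, choose a child $f(V)$ on a shortest directed path to $\mathbf Y$ in $\mathcal G[\mathbf D]$. Let $\mathbf R$ consist of $\mathbf H$ and all vertices reached from it by iterating $f$. For $V\in\mathbf R$ put

$$e_V=V+\sum_{W\in\mathbf R\setminus\mathbf Y:\ f(W)=V}W\pmod2.$$

In $\sum_{V\in\mathbf R}e_V$ each member of $\mathbf R\setminus\mathbf Y$ occurs twice, so the sum is the parity of $\mathbf R\cap\mathbf Y$. Let $\mathcal E$ be the event that this parity is even. Let $g$ equal $1$ on $\mathcal E$ and $-1$ elsewhere.

For $H\in\mathbf H$ put $\varphi_H=(-1)^{e_H}$. This is the difference of two deterministic tables for $H$, so it sums to zero over the values of $H$. Write $p_V$ for the given tables and $\mathbf l$ for the latent values. If $\mathbf U$ misses $\mathbf H$, define the signed measure

$$\mu_{\mathbf u}(\mathbf o)=\mathbb 1[\mathbf U=\mathbf u]\sum_{\mathbf l}p(\mathbf l)\prod_{H\in\mathbf H}\varphi_H\prod_{V\in\mathbf O\setminus(\mathbf H\cup\mathbf U)}p_V.$$

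If $\mathbf U$ meets $\mathbf H$, put $\mu_{\mathbf u}=0$. Summing in reverse topological order shows that $\mu_{\mathbf u}$ has zero marginal on every ancestral set that does not contain $\mathbf H$. In particular its total mass is zero.

Let $\tau$ be the least entry in the tables of $\mathbf H$, put $t=(1-\varepsilon)^{1/|\mathbf H|}\tau$, and define

$$P^\pm_{\mathbf u}=P_{\mathbf u}\pm t^{|\mathbf H|}\mu_{\mathbf u}.$$

Since $t|\varphi_H|<p_H$, these are distributions with the support of $P_{\mathbf u}$.

**(a)** Work in the network with $\mathbf U$ fixed at $\mathbf u$. The required equation is linear and holds for $P_{\mathbf u'}$, so it suffices to prove it for $\mu_{\mathbf u'}$. We may assume that $\mathbf U'$ misses $\mathbf H$. Let $\mathbf A$ be the ancestors of $\mathbf V\cup\mathbf Z$ in $\mathcal G[\mathbf O\setminus\mathbf U]$.

If $\mathbf H\not\subseteq\mathbf A$, the summation argument above, applied in this network, shows that both sides are zero.

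If $\mathbf H\subseteq\mathbf A$, the paths tying $\mathbf H$ to $\mathbf T$ lie in $\mathbf A$. Every district of $\mathcal G[\mathbf A]$ that meets $\mathbf H$ therefore meets $\mathbf T$. By Lemma 2(b), the pair is $(\mathbf T\cup\mathbf H)$-invariant. Expanding each $\varphi_H$ as a difference of tables expresses $\mu_{\mathbf u'}$ as a linear combination of distributions obtained by changing tables in $\mathbf T\cup\mathbf H$. Each of them satisfies the equation, so $\mu_{\mathbf u'}$ does.

**(b)** Choose a spanning tree of bidirected edges on $\mathbf H$. For each tree edge $b$, enlarge its latent variable by an independent uniform sign $s_b\in\{-1,1\}$. Replace the table of each $H\in\mathbf H$ by

$$p_H+t\,\varphi_H\prod_{b\ni H}s_b.$$

These are positive tables. Under an intervention on $\mathbf U$, expanding their product gives one term for each subset $\mathbf J\subseteq\mathbf H\setminus\mathbf U$ at which the second summand is chosen. Averaging over the signs cancels the term if some tree edge has exactly one endpoint in $\mathbf J$. Only $\mathbf J=\emptyset$ and, when available, $\mathbf J=\mathbf H$ remain. Their sum is $P^+_{\mathbf u}$. Negating $t$ at one vertex gives $P^-_{\mathbf u}$.

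**(c)** Consider the limiting tables in which $e_V=0$ with certainty for $V\in\mathbf R\setminus\mathbf H$, while all other variables are fair coins. Recall that $\mathbf R$ misses $\mathbf X$. Under $P_{\mathbf x}$, the $\varphi_H$ are then independent uniform signs, and $g=\prod_H\varphi_H$ almost surely. Moreover $\mu_{\mathbf x}=2^{|\mathbf H|}gP_{\mathbf x}$. Hence

$$\sum_{\mathbf o}g\,P_{\mathbf x}=0,\qquad\sum_{\mathbf o}g\,\mu_{\mathbf x}=2^{|\mathbf H|}.$$

The second sum, as a function of the tables, is therefore a nonzero polynomial. It vanishes only on a null set, which proves the first claim.

At the limiting tables $\tau=1/2$, so $P^+_{\mathbf x}(\mathcal E)=1-\varepsilon/2$ and $P^-_{\mathbf x}(\mathcal E)=\varepsilon/2$. By continuity, the second claim holds for all positive tables sufficiently near them. ∎

### Proof of Lemma 9

**(a)** Suppose $\mathcal K$ does not entail $(\mathbf V\mid\mathbf Z)$. Add $F$ to $\mathcal M$ with edges into $\mathbf X^*$. We connect $F$ to $\mathbf V$ given $\mathbf Z$. This is immediate if $\mathbf V$ meets $\mathbf X$. Otherwise take a path $p=\langle X,W,\dots\rangle$ that violates Proposition 4. It is m-connecting in $\mathcal M$. There are four cases for its first edge in $\mathcal K$.

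*Case 1: the edge is into $X$.* Then $X$ is a possible ancestor of $\mathbf Z$, so $\sigma(X)\in\mathrm{An}_{\mathcal M}(\mathbf Z)$ by Lemma 17(b). By Proposition 3(v), $W$ has the same kind of edge into $\sigma(X)$ as into $X$ in $\mathcal M$. Replace the initial vertex $X$ by $\sigma(X)$ and prefix $F\to\sigma(X)$.

*Case 2: the edge is visible and out of $X$.* Then $X\notin\mathbf Z$. Prefix $F\to X$.

*Case 3: the edge is $X$ ∘→ $W$ or an invisible $X\to W$.* Then $W\in\mathbf X^*$. Replace the edge by $F\to W$.

*Case 4: the edge is ∘–∘.* Let $W'$ end the initial run of ∘–∘ edges on $p$, so that $W'\in\mathbf X^*$. If $W'$ is not the end of $p$, it is a definite non-collider. In that event $W'\notin\mathbf Z$, and the next edge is out of $W'$ in $\mathcal M$. Whether or not $W'$ ends $p$, replace the run by $F\to W'$.

Each case gives an m-connecting walk from $F$ to $\mathbf V$.

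**(b)** Let $\mathcal M'$ be the MAG of $\mathcal G$. Induced subgraphs of MAGs are MAGs, and the conditions of Proposition 3(i) pass to induced subgraphs. So $\mathcal M[\mathbf O\setminus\mathbf X]$ and $\mathcal M'[\mathbf O\setminus\mathbf X]$ are Markov equivalent. Now apply Proposition 3(iv). ∎

### Proof of Lemma 10

*Case 1: $\mathbf D$ meets $\mathbf X^*$.* Take a possibly directed path from $\mathbf X^*$ to $\mathbf Y$ that avoids $\mathbf X$, and let $H$ be its last vertex in $\mathbf X^*$. The later vertices lie in buckets without treatments. By Proposition 3(v) and Lemma 17(b), $H$ has a directed path to $\mathbf Y$ avoiding $\mathbf X$ in every standard MAG.

If the bucket of $H$ contains a treatment, take a shortest ∘–∘ path $\langle X,W,\dots,H\rangle$ from $\mathbf X$ to $H$, and make $X$ the source. The path is unshielded, so it becomes directed. If the bucket contains no treatment, it contains an exposed neighbor $W$ of some treatment $X$. Make $W$ and $X$ the sources of their buckets.

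Either way we obtain a standard MAG in which $W$ has a directed path to $\mathbf Y$ avoiding $\mathbf X$. The edge $X\to W$ is invisible by Lemma 17(c). By Proposition 3(iii), adding $X\leftrightarrow W$ gives a represented diagram $\mathcal G$. Take $\mathbf T=\mathbf X$ and $\mathbf H=\{W\}$.

*Case 2: $\mathbf D$ misses $\mathbf X^*$.* In each bucket of $\mathbf X^*$, choose a treatment as the source if there is one, and an exposed neighbor otherwise. Let $\mathcal G$ be a standard MAG with these sources, read as a diagram. Put $\mathbf T=\mathbf X\cup\sigma(\mathbf X^*)$, and let $\mathbf H$ be the image of the knot under $\sigma$.

The buckets meeting $\mathbf D$ contain no treatments. By Lemma 17(b), each member of $\mathbf H$ has a directed path to $\mathbf Y$ in $\mathcal G$ avoiding $\mathbf X$. By the same lemma, $\sigma$ maps the paths tying the knot to $\mathbf X^*$ to bidirected walks in $\mathrm{An}_{\mathcal G}(\mathbf H)$ that end in $\mathbf T$. It also preserves connectedness.

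It remains to show that an entailed pair $(\mathbf V\mid\mathbf Z)$ is $\mathbf T$-invariant in $\mathcal G$. It is $\mathbf X$-invariant because $\mathcal G$ is represented. Let $W\in\mathbf T\setminus\mathbf X$. Then $W$ is an exposed neighbor of a treatment $X$ in another bucket. Reorient only the bucket of $X$, making $X$ its source, and call the resulting standard MAG $\mathcal M'$.

By Lemma 17(c) and Proposition 3(iii), adding $X\leftrightarrow W$ to $\mathcal M'$ gives a represented diagram. The pair is $\{X\}$-invariant there. If $W$ is an ancestor of $\mathbf V\cup\mathbf Z$, so is $X$, and they share a district. Thus $\{X,W\}$ meets the same districts of the ancestral subgraph as $\{X\}$. By Lemma 2(b) the pair is $\{W\}$-invariant in this diagram, and hence in its subgraph $\mathcal M'$.

Finally, add $F\to W$ to both $\mathcal M'$ and $\mathcal G$. Both remain MAGs, by Lemma 17(a). They differ by two Markov equivalent DAG orientations of the bucket of $X$. Such DAGs are linked by reversals of edges $C\to C'$ with $\mathrm{Pa}(C')=\mathrm{Pa}(C)\cup\{C\}$ (Chickering, 1995). By Proposition 3(v), and because $W$ lies outside the bucket, all its members have the same outside parents and bidirected neighbors. Proposition 3(ii) therefore applies to every reversal. The two enlarged MAGs are Markov equivalent, so the pair is $\{W\}$-invariant in $\mathcal G$. ∎

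### Proof of Lemma 15

The directed part of $\mathcal M_k$ is acyclic, and no bidirected edge joins a vertex to one of its ancestors. For maximality, Lemma 17(a) reduces the check to bidirected paths with at least two interior vertices. The vertex $B$ cannot be interior to an inducing path of this kind, because its only proper descendant is $Y$, which has no bidirected edge. The only remaining path is $X\leftrightarrow Z_0\leftrightarrow W_1\leftrightarrow B$, and $Z_0$ is an ancestor of neither endpoint. So $\mathcal M_k$ is a MAG.

Every arrowhead of a bidirected edge belongs to one of the unshielded colliders

$$X\to A\leftrightarrow B,\qquad A\leftrightarrow B\leftrightarrow W_j,\qquad B\leftrightarrow W_j\leftrightarrow Z_{j-1},$$
$$W_j\to Z_j\leftrightarrow W_{j+1},\qquad W_1\leftrightarrow Z_0\leftrightarrow X,\qquad Z_1\to X\leftrightarrow Z_0,$$

where $j$ takes the values for which the vertices exist. So all equivalent MAGs contain these bidirected edges. The unshielded non-colliders

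$$B\leftrightarrow W_j\to Z_j,\qquad W_j\to Z_j\to X,\qquad Z_1\to X\to A,$$
$$W_1\leftrightarrow Z_0\to A,\qquad X\to A\to Y,\qquad W_1\leftrightarrow B\to Y,$$

taken in this order, force every directed edge and show that it is visible. Thus $\mathcal M_k$ is alone in its class.

Each edge of a represented diagram joins vertices adjacent in $\mathcal M_k$. A directed edge keeps its direction, since ancestral relations are preserved. By Proposition 3(iii), a bidirected edge cannot join the endpoints of a visible edge. Hence the diagram is a subgraph of $\mathcal M_k$. ∎
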